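# When Do Best Responses Suffice? Convergence Without Certification in Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Players who cannot report their payoffs can often still say what they would do against a given opponent. Known query bounds for turning such best responses into equilibria either learn the entire best-response map or require payoffs that are linear in the unknown parameters. Neither route is available in a stochastic game with unknown transitions.

We show that best responses nevertheless suffice. Treating each best responder as an interactive expert, we give a deterministic procedure, VBE, that observes no rewards and no transitions. Its proposals converge to the set of stationary Markov perfect equilibria in every finite discounted stochastic game. The number of proposals that miss equilibrium by more than $\varepsilon$ is polynomial in the size of the game and logarithmic in $1/\varepsilon$ and the effective horizon. Outputting a random proposal therefore gives polynomial query complexity, and in zero-sum games the output can be made deterministic. In general-sum games it cannot: at high accuracy, deterministic algorithms need exponentially many queries, even with two players and two actions.

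## 1 Introduction

Stochastic games (Shapley, 1953) model strategic interaction in a changing environment, and every finite discounted stochastic game has a stationary equilibrium (Fink, 1964). Algorithms for finding one use numerical information about rewards. An outside observer, however, often sees only choices. Fearnley et al. (2015) suggested studying *best-response queries*, and Goldberg and Marmolejo-Cossío (2018) formalized the resulting question for normal-form games: how many best responses must one see to find an equilibrium? To our knowledge, no polynomial bound was known for stochastic games. Two approaches have been developed for games without states.

The first is *policy-based*. It learns which action is a best response to every profile and then computes a fixed point. Goldberg and Marmolejo-Cossío obtain a polynomial bound in this way for two players, one of whom has a constant number of actions. For $k$ players with $A$ actions each, their bound is $O(k(kA/\varepsilon)^{kA})$.

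The second uses *cutting planes*, since each observed choice is a linear inequality in the payoffs (Bei et al., 2013; Alanqary et al., 2026). Unknown transitions remove this structure. Values are nonlinear in the transition probabilities, and a best response at one state depends on the opponents' behavior at all the others.

We take a third route, suggested by the value-based imitation learning of Viano et al. (2026). They show that a learner can match an expert without representing its policy, provided that it can represent the expert's value function and can query the expert on-policy. We apply this idea to an expert that changes with every proposal: the best responder.

> *Best responses alone lead to stationary equilibrium after polynomially many errors. Deciding with certainty which proposal is correct can take exponentially longer.*

**Best responses permit fast convergence (Section 3.1).** In any game with $k$ players, $S$ states, $A$ actions per player and discount $\gamma$, all but
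$$O\Big(kS^2A^{k+1}(S+k)\log\tfrac{2S}{(1-\gamma)\varepsilon}\Big)$$
of the proposals of VBE are stationary $\varepsilon$-equilibria. This holds for all $\varepsilon$ at once and under adversarial tie-breaking.

**Zero-sum games need no randomness (Section 3.2).** A statewise centerpoint of polynomially many proposals is always an $\varepsilon$-equilibrium.

**On-policy queries remove the dependence on the state space (Section 3.3).** With reward-free rollouts, the complexity of a realizable value class replaces the numbers of states and actions. No coverage or Bellman completeness is required.

**Randomness is necessary in general-sum games (Section 4).** At accuracy $2^{-\Theta(S)}$, deterministic algorithms need $2^{\Omega(S)}$ queries, whereas $O(S^4)$ suffice with constant success probability.

All of these results concern queries, not running time. Computing an equilibrium is PPAD-hard even for a known game with one state (Chen et al., 2009).

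## 2 Problem Setting: Equilibria from Best Responses

### 2.1 Stochastic Games

**Games and values.** A game has $k$ players, a state space $\mathcal X$ of size $S$, and an action set $\mathcal A$ of size $A\ge2$ for each player. It is specified by rewards $r_i:\mathcal X\times\mathcal A^k\to[0,1]$, transitions $P:\mathcal X\times\mathcal A^k\to\Delta(\mathcal X)$, and a discount $\gamma\in[0,1)$. A *profile* $\pi$ gives each player a stationary policy $\pi_i:\mathcal X\to\Delta(\mathcal A)$. Profiles form a compact convex set $\Pi$. Values are normalized to $[0,1]$:
$$V_i^\pi(x)=(1-\gamma)\,\mathbb E^\pi\Big[\sum_{h\ge0}\gamma^h r_i(x_h,\mathbf a_h)\,\Big|\,x_0=x\Big].$$

Fixing $\pi_{-i}$ leaves player $i$ with a Markov decision process (MDP). Let $V_i^{\dagger\pi}(x)$ be its optimal value and $q^\star(\pi,i,x,a)$ its optimal action value. Define
$$\operatorname{gap}(\pi)=\max_{i,x}\big(V_i^{\dagger\pi}(x)-V_i^\pi(x)\big).$$
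We call $\pi$ an *$\varepsilon$-equilibrium* if $\operatorname{gap}(\pi)\le\varepsilon$. No player can then gain more than $\varepsilon$ from any state, even by a history-dependent deviation. Profiles with gap zero are the stationary Markov perfect equilibria.

**Definition 2.1 (Best-response oracle).** *A query is a profile $\pi$. The answer is a table of actions $b(i,x)\in\arg\max_a q^\star(\pi,i,x,a)$, one for each player and state.*

The learner knows $k,\mathcal X,\mathcal A,\gamma$ and must succeed for every valid oracle. Our upper bounds let tie-breaking depend on the whole history. In our lower bounds, $b(i,\cdot)$ is a fixed function of $\pi_{-i}$. The oracle never says whether its answer improves on the proposal.

### 2.2 Best-Response Value Classes

A *candidate* is a function $q:\Pi\times[k]\times\mathcal X\times\mathcal A\to[0,1]$ that is continuous in $\pi$. Its action gaps are
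$$\Delta_q(\pi,i,x,a)=\max_{a'}q(\pi,i,x,a')-q(\pi,i,x,a).$$
For a class $\mathcal Q$ of candidates, let $\mathcal N(\alpha)$ be the smallest size of a subset of $\mathcal Q$ that is within $\alpha$ of every member in the supremum norm.

**Assumption 2.2 (Best-response value realizability).** *The learner knows a class $\mathcal Q$ with $q^\star\in\mathcal Q$ and $\mathcal N(\alpha)<\infty$ for all $\alpha>0$.*

This assumption places no restriction on the game. By Lemma B.3, the class generated by all games of the given dimensions satisfies it, with
$$\log_2\mathcal N(\alpha)\le SA^k(S+k)\log_2\Big\lceil\frac{S}{(1-\gamma)\alpha}\Big\rceil. \tag{1}$$
If the game belongs to a known family with $p$-bit descriptions, then $\log_2\mathcal N(\alpha)\le p$.

## 3 Best Responses Enable Convergence to Stationary Equilibria

### 3.1 VBE: Value-Based Equilibration

**Algorithm design.** Let $d_\nu^\pi$ be the normalized discounted state occupancy of $\pi$ from an initial law $\nu$. With the best responder as the expert, the performance difference lemma (Lemma B.1) reads
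$$\mathbb E_{x\sim\nu}\big[V_i^{\dagger\pi}(x)-V_i^\pi(x)\big]=\frac1{1-\gamma}\,\mathbb E_{x\sim d^\pi_\nu,\ a\sim\pi_i(\cdot|x)}\big[\Delta_{q^\star}(\pi,i,x,a)\big]. \tag{2}$$
The $Q$-OVI algorithm of Viano et al. controls such a quantity by acting greedily for a weighted average of value functions. It then favors the functions under which the expert did better than the learner.

Two changes are needed here. First, the values depend on the proposal, so acting greedily becomes a fixed-point problem. Call $\pi$ *greedy for $u$* if
$$\pi_i(a|x)>0\ \Longrightarrow\ a\in\arg\max_{a'}u(\pi,i,x,a')\qquad\text{for all }i,x,a.$$
Such a profile exists whenever $u$ is continuous in $\pi$ (Lemma B.2). In particular, $u$ need not arise from any game.

Second, averaging values gives progress proportional to the size of an error, and hence rates polynomial in $1/\varepsilon$. We instead average *scores*, which are candidates obtained by thresholding action gaps. This makes a small error count as much as a large one.

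> **Algorithm 1: VBE**
>
> **Input:** a countable indexed family of scores $u$, positive weights $w_1(u)$ of total mass at most $1$, and a test rule.
>
> For $t=1,2,\dots$:
>
> 1. Choose $\pi_t$ greedy for $\bar u_t=\sum_u w_t(u)\,u$, by any fixed selection rule.
> 2. Use the test rule to choose a distribution $\rho_t$ on triples $(i,x,a)$ with $\pi_{t,i}(a|x)>0$.
> 3. Query $\pi_t$ and receive $b_t$.
> 4. Set $g_t(u)=\mathbb E_{(i,x,a)\sim\rho_t}\big[u(\pi_t,i,x,b_t(i,x))-u(\pi_t,i,x,a)\big]$.
> 5. Set $w_{t+1}(u)=w_t(u)\,(1+g_t(u))$.

For the main result, $\rho_t$ is *uniform* on all triples with $\pi_{t,i}(a|x)>0$. Rarely played actions are thus tested as heavily as common ones.

The scores are built at every scale $\ell\ge1$. Put $\alpha_\ell=(1-\gamma)2^{-\ell}/6$ and let $\mathcal Q_\ell$ be a smallest $\alpha_\ell$-cover of $\mathcal Q$. For each $q\in\mathcal Q_\ell$, include
$$u_{\ell,q}=\min\big\{1,\max\{0,\,4-\Delta_q/\alpha_\ell\}\big\},\qquad w_1(u_{\ell,q})=2^{-\ell}/|\mathcal Q_\ell|. \tag{3}$$

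**Theorem 3.1 (Error bound for VBE).** *Under Assumption 2.2, run VBE with the scores (3) and the uniform test. For every $\varepsilon\in(0,1)$, the number of rounds $t\ge1$ with $\operatorname{gap}(\pi_t)>\varepsilon$ is at most*
$$M(\varepsilon)=kSA\Big(\big\lceil\log_2\tfrac1\varepsilon\big\rceil+\log_2\mathcal N\big(\tfrac{(1-\gamma)\varepsilon}{12}\big)\Big).$$

The bound for a given $\varepsilon$ also holds for inexact answers whose action gaps are at most $(1-\gamma)\varepsilon/12$.

**Corollary 3.2 (Arbitrary stochastic games).** *Let $L=kS^2A^{k+1}(S+k)$. With no knowledge of $r$ or $P$:*

1. *For $\varepsilon,\delta\in(0,1)$, an $\varepsilon$-equilibrium can be found with probability at least $1-\delta$ using $O\big(\frac L\delta\log\frac{2S}{(1-\gamma)\varepsilon}\big)$ queries.*
2. *The proposals of VBE satisfy $\sum_{t=1}^\infty\operatorname{gap}(\pi_t)=O\big(L\log\frac{2S}{1-\gamma}\big)$. Every limit point of $(\pi_t)$ is an exact stationary Markov perfect equilibrium.*

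The factor $L$ is $kSA$ times the number of entries needed to write down the game. Part 2 is a last-iterate guarantee for the proposals. It makes no claim about the pure responses $b_t$.

### 3.2 Zero-Sum Games Admit a Deterministic Output

VBE makes few errors but cannot tell when it makes them. In zero-sum games, convexity lets us combine the proposals without knowing which are correct.

**Theorem 3.3 (Zero-sum games).** *Let $k=2$, $r_2=1-r_1$, and let Assumption 2.2 hold. For $\varepsilon\in(0,1)$, a deterministic algorithm finds an $\varepsilon$-equilibrium with at most $A\cdot M\big((1-\gamma)\varepsilon/4\big)+1$ queries. For arbitrary zero-sum games, this is $O\big(S^3A^4\log\frac{2S}{(1-\gamma)\varepsilon}\big)$.*

### 3.3 On-Policy Queries Handle Large State Spaces

When $S$ is large, even reading one answer is too expensive. Suppose that we only need equilibrium from an initial law $\nu$, as measured by
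$$\operatorname{gap}_\nu(\pi)=\sum_i\mathbb E_{x\sim\nu}\big[V_i^{\dagger\pi}(x)-V_i^\pi(x)\big].$$
Suppose also that the learner can roll out its proposals without observing rewards. The *on-policy test* draws $x_t\sim d_\nu^{\pi_t}$ using one geometrically stopped rollout and sets $\rho_t(i,x_t,a)=\pi_{t,i}(a|x_t)/k$. Each round then reads one action per player.

**Theorem 3.4 (On-policy VBE).** *Let Assumption 2.2 hold and fix $\alpha\ge0$ with $\mathcal N(\alpha)<\infty$. Run VBE with the on-policy test and uniform weights on the scores $\min\{1,1+2\alpha-\Delta_q\}$, where $q$ ranges over a smallest $\alpha$-cover. For every $T$,*
$$\mathbb E\sum_{t=1}^T\operatorname{gap}_\nu(\pi_t)\le\frac{k}{1-\gamma}\big(\log_2\mathcal N(\alpha)+4\alpha T\big).$$

For a finite class, take $\alpha=0$. A uniformly random proposal then has expected gap at most $\varepsilon$ once $T\ge k\log_2|\mathcal Q|/((1-\gamma)\varepsilon)$. The learner need not visit the states to which a deviation would lead, because the best responder's action already accounts for them.

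## 4 Randomization Is Necessary in General-Sum Games

One might hope to extend Theorem 3.3 to all games, or at least to replace $1/\delta$ by $\log(1/\delta)$ in Corollary 3.2. Both are impossible.

**Theorem 4.1 (Main lower bound).** *There are constants $c,C>0$ such that, for every sufficiently large $n$, there is a family $\mathcal F_n$ of games with: i) two players with two actions each, ii) turn-based moves, iii) discount $1/2$, iv) a common state space of size at most $Cn$, and v) $|\mathcal F_n|\le2^{Cn}$, for which the following holds. Any algorithm that outputs a $2^{-Cn}$-equilibrium with probability at least $1-2^{-Cn}$, for every game in $\mathcal F_n$ and every valid oracle, needs more than $2^{cn}$ queries in the worst case.*

In particular, deterministic algorithms need $2^{\Omega(n)}$ queries. At the same accuracy, Corollary 3.2 succeeds with probability $0.99$ after $O(n^4)$ queries.

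As in the offline lower bound of Viano et al., the difficulty comes from ties. In each of our games, one player is indifferent at a special state unless the opponent's strategy lies in a hidden box. We build this condition as a product of one-dimensional bumps, so that the answers at all other states reveal nothing about the box. A single oracle is then valid for many games at once. An output that is correct for all of them must solve a Brouwer fixed-point problem encoded in the tie-breaking.

The same family rules out the policy-based approach, even with randomization.

**Proposition 4.2 (Best-response maps are hard to learn).** *Suppose an algorithm outputs a map assigning an action to every $(\pi,i,x)$. If, on every game in $\mathcal F_n$ and every valid oracle, all assigned actions have gap at most $2^{-Cn}$ with probability at least $3/4$, then the algorithm needs at least $2^{n-1}$ queries.*

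| Task | Success probability $3/4$ | Deterministic |
|---|---|---|
| Zero-sum equilibrium | ✓ (Corollary 3.2) | ✓ (Theorem 3.3) |
| General-sum equilibrium | ✓ (Corollary 3.2) | ✗ (Theorem 4.1) |
| Best-response map | ✗ (Proposition 4.2) | ✗ (Proposition 4.2) |

*Table 1: Whether the query complexity is polynomial in the size of the game and in $\log\frac1{(1-\gamma)\varepsilon}$.*

## 5 Conclusion

Viewing best responders as interactive experts gives polynomial query complexity for stationary equilibria, with no information about rewards or transitions. The guarantee can be made deterministic in zero-sum games but not in general.

Several questions remain. We do not claim that our exponents in $S$ and $A$ are optimal. Theorem 4.1 uses exponentially small $\varepsilon$, so it leaves open a deterministic bound polynomial in $1/\varepsilon$ and $1/(1-\gamma)$. It also relies on unknown tie-breaking and on queries being stationary.

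## Appendix A. Additional Related Work

**Imitation learning.** Steps 1 and 4 of VBE, and the use of the expert's value function in (2), come from Viano et al. (2026). Multiplicative weights over rewards go back to Syed and Schapire (2007). Joshi et al. (2026) bound the mistakes of a learner that cannot observe them, and Lemma C.1 is a version of their potential argument. Multiscale discretization is also established, for example in contextual search (Liu et al., 2021). Our additions are the profile-dependent candidates, the support test, the deterministic output for zero-sum games, and the lower bound.

**Equilibria from choices.** Bei et al. (2013) find Nash equilibria of normal-form games by the ellipsoid method. Their oracle confirms a correct proposal, which ours never does. Alanqary et al. (2026) obtain $O(d\log T)$ regret for recommending correlated equilibria when payoffs are linear in $d$ unknowns. Goldberg and Roth (2016) treat succinct games using payoff queries. None of these works considers unknown transitions. Peng et al. (2019) prove an exponential lower bound for learning an optimal commitment, which is similar in spirit to Proposition 4.2.

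**Forecasting.** Kakade and Foster (2004) use fixed points to produce calibrated public forecasts that lead toward Nash equilibria of normal-form games. Step 1 uses a fixed point in a similar way. Their guarantees concern time averages and continuous response rules, and they rely on discretizing the forecast simplex.

## Appendix B. Technical Tools

**Lemma B.1 (Performance difference; cf. Kakade and Langford, 2002).** *Fix $\pi$ and $i$. Let $D=V_i^{\dagger\pi}-V_i^\pi$ and $e(x)=\mathbb E_{a\sim\pi_i(\cdot|x)}\Delta_{q^\star}(\pi,i,x,a)$. Then (2) holds, and*
$$e(x)\le D(x)\le\frac{\max_{x'}e(x')}{1-\gamma}\qquad\text{for all }x.$$

*Proof.* Let $P^\pi$ be the state transition matrix under $\pi$. The Bellman equations give
$$\mathbb E_{a\sim\pi_i(\cdot|x)}q^\star(\pi,i,x,a)-V_i^\pi(x)=\gamma(P^\pi D)(x).$$
Since $V_i^{\dagger\pi}(x)=\max_aq^\star(\pi,i,x,a)$, it follows that $D=e+\gamma P^\pi D$. Hence $D=\sum_{h\ge0}\gamma^h(P^\pi)^he$. Averaging over $\nu$ gives (2), and $e\ge0$ gives the inequalities. ∎

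**Lemma B.2 (Greedy profiles).** *If $u$ is continuous in $\pi$, some profile is greedy for $u$.*

*Proof.* Map $\pi$ to the set of profiles $\sigma$ for which each $\sigma_i(\cdot|x)$ is supported on $\arg\max_au(\pi,i,x,a)$. This set is nonempty and convex, and continuity of $u$ makes the graph of the map closed. Kakutani's theorem gives a fixed point. ∎

**Lemma B.3 (Continuity and covering).** *In every game, $q^\star$ and $\operatorname{gap}$ are continuous in $\pi$. The class of functions $q^\star$ of all games with given $k,\mathcal X,\mathcal A,\gamma$ satisfies (1).*

*Proof.* Consider two MDPs whose rewards differ by at most $\xi$ and whose transition rows differ by at most $\xi$ in $\ell_1$. Their normalized optimal action values satisfy
$$\|Q-Q'\|_\infty\le(1-\gamma)\xi+\gamma\xi+\gamma\|Q-Q'\|_\infty,$$
so $\|Q-Q'\|_\infty\le\xi/(1-\gamma)$. The MDP faced by player $i$ depends continuously on $\pi$, so $q^\star$ is continuous. The same estimate for a one-action MDP shows that $V_i^\pi$ is continuous, and hence so is $\operatorname{gap}$.

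A game has $SA^k(S+k)$ entries in $[0,1]$. Split $[0,1]$ into $\lceil S/((1-\gamma)\alpha)\rceil$ equal intervals, and pick one game from each product cell that contains a game. For every $\pi$, two games in the same cell induce MDPs as above with $\xi=(1-\gamma)\alpha$. The chosen games therefore give an $\alpha$-cover. ∎

We use the following published lower bound. It is due to Hirsch et al. (1989) for deterministic algorithms and to Babichenko (2016) for randomized ones.

**Theorem B.4 (Query complexity of Brouwer fixed points).** *There are constants $\lambda\ge1$, $\varepsilon_0\in(0,1/4]$ and $c>0$ such that the following holds for all large $n$. No randomized algorithm making at most $2^{cn}$ evaluations can, for every $f:[0,1]^n\to[0,1]^n$ that is $\lambda$-Lipschitz in $\ell_\infty$, output with probability at least $3/4$ a point $y$ with $\|f(y)-y\|_\infty\le\varepsilon_0$.*

## Appendix C. Proofs from Section 3

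**Lemma C.1 (Total gain).** *In any run of VBE, a score $u$ with $g_t(u)\ge0$ for all $t$ satisfies $\sum_t g_t(u)\le\log_2(1/w_1(u))$.*

*Proof.* We first show by induction that the weights are nonnegative with total mass at most $1$. If this holds in round $t$, the series defining $\bar u_t$ converges uniformly. Thus $\bar u_t$ is continuous and $\pi_t$ exists by Lemma B.2.

Since $g_t\in[-1,1]$, the new weights are nonnegative. Their total changes by
$$\sum_{u'}w_t(u')g_t(u')=\mathbb E_{\rho_t}\big[\bar u_t(\pi_t,i,x,b_t(i,x))-\bar u_t(\pi_t,i,x,a)\big]\le0,$$
because every tested action $a$ maximizes $\bar u_t(\pi_t,i,x,\cdot)$. This completes the induction.

Finally, $1+g\ge2^g$ for $g\in[0,1]$. Therefore $1\ge w_{T+1}(u)\ge w_1(u)\,2^{\sum_{t\le T}g_t(u)}$ for every $T$. ∎

### C.1 Proof of Theorem 3.1 (Error Bound for VBE)

Let $\ell=\lceil\log_2(1/\varepsilon)\rceil$ and $\alpha=\alpha_\ell$, so that
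$$(1-\gamma)\varepsilon/12\le\alpha\le(1-\gamma)\varepsilon/6.$$
Choose $q\in\mathcal Q_\ell$ with $\|q-q^\star\|_\infty\le\alpha$, and let $u=u_{\ell,q}$. Then $|\Delta_q-\Delta_{q^\star}|\le2\alpha$ everywhere.

Every answer has true action gap at most $\alpha$ (zero, if it is exact). It therefore has $\Delta_q\le3\alpha$ and receives score $1$. Consequently,
$$g_t(u)=\mathbb E_{\rho_t}\big[1-u(\pi_t,i,x,a)\big]\ge0\qquad\text{for every }t.$$

Now suppose $\operatorname{gap}(\pi_t)>\varepsilon$. By Lemma B.1, some triple with $\pi_{t,i}(a|x)>0$ has $\Delta_{q^\star}>(1-\gamma)\varepsilon\ge6\alpha$. This triple has $\Delta_q>4\alpha$ and score $0$. Since $\rho_t$ is uniform on at most $kSA$ triples, $g_t(u)\ge1/(kSA)$.

By Lemma C.1, there are at most $kSA(\ell+\log_2\mathcal N(\alpha))$ such rounds. This is at most $M(\varepsilon)$ because $\mathcal N$ is nonincreasing. ∎

### C.2 Proof of Corollary 3.2 (Arbitrary Stochastic Games)

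By (1), $M(\varepsilon)=O\big(L\log\frac{2S}{(1-\gamma)\varepsilon}\big)$. For Part 1, run $\lceil M(\varepsilon)/\delta\rceil$ rounds and then choose one proposal uniformly at random.

For Part 2, every positive gap lies in $(2^{-\ell},2^{1-\ell}]$ for some $\ell\ge1$. Hence
$$\sum_t\operatorname{gap}(\pi_t)\le\sum_{\ell\ge1}2^{1-\ell}M(2^{-\ell})=O\Big(L\log\frac{2S}{1-\gamma}\Big).$$
In particular, $\operatorname{gap}(\pi_t)\to0$. By continuity, every limit point has gap zero. ∎

### C.3 Proof of Theorem 3.3 (Zero-Sum Games)

Let $\eta=(1-\gamma)\varepsilon/4$, $M=\lfloor M(\eta)\rfloor$ and $T=AM+1$. Run VBE for $T$ rounds.

**The output.** Fix $i$ and $x$. For each $I\subseteq[T]$ of size $T-M$, let $K_I$ be the convex hull of $\{\pi_{t,i}(\cdot|x):t\in I\}$. Any $A$ such index sets omit at most $AM<T$ indices in total, so their hulls share a point. The hulls lie in an affine space of dimension $A-1$. By Helly's theorem, all of them share a point. This is the usual centerpoint argument.

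Output such a point as $\bar\pi_i(\cdot|x)$. The choice depends only on the proposals.

**Good proposals lie in convex sets.** Write $\overline V^\pi=V_1^{\dagger\pi}$ and $\underline V^\pi=1-V_2^{\dagger\pi}$. The difference $\overline V^\pi-\underline V^\pi$ is the sum of the two players' deviation gains. By Shapley (1953), the game has a value $V^*$ with $\underline V^\pi\le V^*\le\overline V^\pi$ for every $\pi$.

For $V:\mathcal X\to\mathbb R$ and $p\in\Delta(\mathcal A)$, define
$$F_x(V,p)=\min_{b\in\mathcal A}\sum_ap(a)\Big[(1-\gamma)r_1(x,a,b)+\gamma\sum_{x'}P(x'|x,a,b)V(x')\Big].$$
This is monotone in $V$ and concave in $p$. Hence $C(x)=\{p:F_x(V^*,p)\ge V^*(x)-2\eta\}$ is convex.

Player 2's Bellman equation says that $\underline V^\pi(x)=F_x(\underline V^\pi,\pi_1(\cdot|x))$. If $\operatorname{gap}(\pi)\le\eta$, then
$$V^*(x)-2\eta\le\underline V^\pi(x)\le F_x(V^*,\pi_1(\cdot|x)),$$
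so $\pi_1(\cdot|x)\in C(x)$. By Theorem 3.1, this holds for at least $T-M$ proposals. Thus some $K_I$ is contained in $C(x)$, and so $\bar\pi_1(\cdot|x)\in C(x)$.

**Putting everything together.** Let $\zeta=\max_x(V^*-\underline V^{\bar\pi})(x)$. For every $x$,
$$\underline V^{\bar\pi}(x)\ge F_x(V^*,\bar\pi_1(\cdot|x))-\gamma\zeta\ge V^*(x)-2\eta-\gamma\zeta.$$
Therefore $\zeta\le2\eta/(1-\gamma)=\varepsilon/2$. Exchanging the players gives $\overline V^{\bar\pi}\le V^*+\varepsilon/2$. The two deviation gains are nonnegative and sum to at most $\varepsilon$. ∎

### C.4 Proof of Theorem 3.4 (On-Policy VBE)

Let $q$ be a cover element within $\alpha$ of $q^\star$, and let $u$ be its score. Every answer has $\Delta_q\le2\alpha$ and therefore score $1$. Also,
$$1-u=\max\{0,\Delta_q-2\alpha\}\ge\Delta_{q^\star}-4\alpha.$$
Thus $g_t(u)\ge0$. Conditional on the history before $x_t$ is drawn, (2) gives
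$$\mathbb E[g_t(u)\mid\text{history}]\ge\frac{1-\gamma}{k}\operatorname{gap}_\nu(\pi_t)-4\alpha.$$
By Lemma C.1, $\sum_{t\le T}g_t(u)\le\log_2\mathcal N(\alpha)$ on every run. Taking expectations and rearranging proves the claim. ∎

## Appendix D. Proofs from Section 4

### D.1 The Construction

Take $\lambda,\varepsilon_0,c$ from Theorem B.4, and set $m=\lceil2(\lambda+1)/\varepsilon_0\rceil\ge16$. Let $\mathcal A=\{0,1\}$ and $\gamma=1/2$. Write $i'$ for the opponent of player $i$.

**States.** For $i\in\{1,2\}$, $j\in[n]$ and $l\in\{-1,\dots,m+1\}$, all games have:

- a *decision state* $s^i_j$;
- a *comparison state* $c^i_{j,l}$;
- a *relay state* $e_{j,l}$.

There are also two absorbing states, $\top$ and $\bot$. In total there are $n(3m+11)+2$ states. For a profile $\pi$, define $y^i\in[0,1]^n$ by $y^i_j=\pi_i(1|s^i_j)$.

**Games.** A game $G(i,j^*,a^*,z)$ is indexed by a player $i$, a coordinate $j^*\in[n]$, an action $a^*$, and a grid point $z\in\{0,\dots,m\}^n$. These $4n(m+1)^n$ games form $\mathcal F_n$.

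Writing $\delta_x$ for a point mass, define the following distributions over states:
$$\mu_0^+=\delta_\top,\qquad\mu_0^-=\delta_\bot,\qquad \mu_j^+=\tfrac12\delta_{c^i_{j,z_j-1}}+\tfrac12\delta_{c^i_{j,z_j+1}},\qquad\mu_j^-=\delta_{c^i_{j,z_j}},$$
$$\kappa_j(v)=\tfrac{1+v}3\,\mu^+_{j-1}+\tfrac{2-v}3\,\mu^-_{j-1}\qquad\text{for }v\in[-1,2].$$
The transitions are:

- At $s^{i'}_j$, if player $i'$ plays $a$, the next state has law $\kappa_j(a)$.
- At $e_{j,l}$, the next state has law $\kappa_j(l/m)$.
- At $c^i_{j,l}$, action $1$ of player $i$ leads to $s^{i'}_j$ and action $0$ leads to $e_{j,l}$.
- At $s^i_{j^*}$, the next state has law $\mu_n^+$ if player $i$ plays $a^*$, and law $\mu_n^-$ otherwise.
- Every remaining state other than $\top$ leads to $\bot$.

Player $i$ receives reward $1$ at $\top$. All other rewards are zero. At most one player's action matters at each state, so the game is turn-based.

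Define
$$B_z=\{y\in[0,1]^n:\|y-z/m\|_\infty<1/m\},\qquad\beta=\tfrac12(48m)^{-n}.$$
Fix $C$ so that, for all $n\ge1$, there are at most $Cn$ states and
$$2^{-Cn}\le\min\Big\{\varepsilon_0\beta,\ \frac1{16n(m+1)^n}\Big\}. \tag{4}$$

**Lemma D.1 (Hidden boxes).** *In $G(i,j^*,a^*,z)$, fix a profile and let $y=y^{i'}$.*

1. *At $c^i_{j,l}$, the action $\mathbb 1\{y_j>l/m\}$ is optimal for player $i$.*
2. *At $s^i_{j^*}$, the action $a^*$ is optimal for player $i$. Both actions are optimal if $y\notin B_z$. If $\|y-z/m\|_\infty\le1/(2m)$, the other action has gap at least $\beta$.*
3. *For every other pair of player and state, both actions are optimal.*

*Proof.* Part 3 holds because player $i'$ has zero rewards and the actions of player $i$ have no effect elsewhere.

Let $V=V_i^{\dagger\pi}$, extended linearly to distributions, and put $W_j=V(\mu_j^+)-V(\mu_j^-)$. Then $W_0=1$. Suppose inductively that $W_{j-1}\ge0$. The transitions give
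$$V(s_j^{i'})=\tfrac12\Big[V(\mu^-_{j-1})+\tfrac{1+y_j}3W_{j-1}\Big],\qquad V(e_{j,l})=\tfrac12\Big[V(\mu^-_{j-1})+\tfrac{1+l/m}3W_{j-1}\Big].$$
Comparing these values proves Part 1 for this $j$, including when $W_{j-1}=0$. It also gives
$$V(c^i_{j,l})=\tfrac14\Big[V(\mu^-_{j-1})+\tfrac{1+\max\{y_j,\,l/m\}}3W_{j-1}\Big].$$

For every real $v$ and integer $l$,
$$\max\{v,\tfrac{l-1}m\}+\max\{v,\tfrac{l+1}m\}-2\max\{v,\tfrac lm\}=\max\{0,\tfrac1m-|v-\tfrac lm|\}.$$
Applying this identity with $v=y_j$ and $l=z_j$ yields
$$W_j=\tfrac1{24}\max\{0,\tfrac1m-|y_j-\tfrac{z_j}m|\}\,W_{j-1}\ge0,$$
which completes the induction.

At $s^i_{j^*}$, the value of $a^*$ exceeds that of the other action by
$$\tfrac12W_n=\tfrac12\,24^{-n}\prod_{j=1}^n\max\{0,\tfrac1m-|y_j-\tfrac{z_j}m|\}.$$
This quantity is nonnegative, vanishes outside $B_z$, and is at least $\beta$ when $\|y-z/m\|_\infty\le1/(2m)$. ∎

### D.2 Proof of Theorem 4.1 (Main Lower Bound)

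**One oracle for many games.** Given a $\lambda$-Lipschitz map $f:[0,1]^n\to[0,1]^n$, define labels
$$\phi^1_j(y)=\mathbb 1\{f_j(y)>y_j\},\qquad \phi^2_j(y)=\mathbb 1\{y_j>1/2\}.$$
For player $i$, the oracle $O_f$ answers $\phi^i_j(y^{i'})$ at $s^i_j$, answers $\mathbb 1\{y_j^{i'}>l/m\}$ at $c^i_{j,l}$, and answers $0$ elsewhere. One query to $O_f$ requires one evaluation of $f$.

Call $G(i,j,a,z)$ *compatible* if $\phi^i_j\equiv a$ on $B_z$. By Lemma D.1, $O_f$ is a valid oracle for every compatible game. At least one game is compatible, namely $G(2,1,0,\mathbf 0)$.

**Common equilibria are fixed points.** Suppose that $\pi$ is a $2^{-Cn}$-equilibrium of every compatible game. We claim the following, where balls are taken in $\ell_\infty$ within $[0,1]^n$:
$$\phi^i_j\equiv a\text{ on the ball of radius }2/m\text{ around }y^{i'}\quad\Longrightarrow\quad|y^i_j-a|\le\varepsilon_0. \tag{5}$$
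To prove it, choose $z$ with $\|y^{i'}-z/m\|_\infty\le1/(2m)$. The box $B_z$ lies inside the ball, so $G(i,j,a,z)$ is compatible. In that game, player $i$ takes an action of gap at least $\beta$ at $s^i_j$ with probability $|y^i_j-a|$. Lemma B.1 and (4) give $\beta|y^i_j-a|\le2^{-Cn}\le\varepsilon_0\beta$, which proves (5).

Now put $y=y^2$ and suppose that $f_j(y)-y_j>\varepsilon_0$ for some $j$. Since $2(\lambda+1)/m\le\varepsilon_0$, we have $\phi^1_j\equiv1$ on the ball around $y$. By (5), $y^1_j\ge1-\varepsilon_0\ge3/4$. Since $2/m\le1/8$, we then have $\phi^2_j\equiv1$ on the ball around $y^1$. Applying (5) again gives $y_j\ge1-\varepsilon_0$. Hence $f_j(y)>1$, a contradiction.

If instead $f_j(y)-y_j<-\varepsilon_0$, the same two steps with label $0$ give $y^1_j\le1/4$ and then $y_j\le\varepsilon_0$. Hence $f_j(y)<0$, again a contradiction. We conclude that $\|f(y)-y\|_\infty\le\varepsilon_0$.

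**The reduction.** Run an algorithm with the stated guarantee against $O_f$. The law of its output depends only on $f$, and it fails on each compatible game with probability at most $2^{-Cn}$. By (4) and a union bound, with probability at least $3/4$ its output is a $2^{-Cn}$-equilibrium of all compatible games.

On that event, $y^2$ is an $\varepsilon_0$-approximate fixed point of $f$. This holds for every $\lambda$-Lipschitz $f$, so Theorem B.4 forces more than $2^{cn}$ queries. ∎

### D.3 Proof of Proposition 4.2 (Best-Response Maps)

Draw $a\in\{0,1\}$ and $z\in\{0,m\}^n$ uniformly, and consider $G(1,1,a,z)$. For player 1, let the oracle answer as in Lemma D.1 at the states $c^1_{j,l}$, and answer $a$ at $s^1_1$ whenever $y^2\in B_z$. All other answers are $0$. This oracle is valid, and for $a=0$ it does not depend on $z$.

Suppose the algorithm makes at most $N$ queries. Fix its random seed and run it against the oracle with $a=0$. The $2^n$ boxes are disjoint, so its queries meet at most $N$ of them. For every other $z$, the runs with $a=0$ and $a=1$ coincide and output the same map.

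At a profile with $y^2=z/m$, a correct map must assign action $a$ to player 1 at $s^1_1$, because $\beta>2^{-Cn}$. One of these two runs therefore fails. The average success probability is at most $1/2+N/2^{n+1}$, so success probability $3/4$ requires $N\ge2^{n-1}$. ∎

## References

- A. Alanqary, Z. Baba, M. Wu, A. Bayen. Learning to recommend in unknown games. arXiv:2602.16998, 2026.
- Y. Babichenko. Query complexity of approximate Nash equilibria. *JACM*, 2016.
- X. Bei, N. Chen, S. Zhang. On the complexity of trial and error. *STOC*, 2013.
- X. Chen, X. Deng, S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *JACM*, 2009.
- J. Fearnley, M. Gairing, P. Goldberg, R. Savani. Learning equilibria of games via payoff queries. *JMLR*, 2015.
- A. Fink. Equilibrium in a stochastic $n$-person game. *J. Sci. Hiroshima Univ.*, 1964.
- P. Goldberg, F. Marmolejo-Cossío. Learning convex partitions and computing game-theoretic equilibria from best response queries. *WINE*, 2018. arXiv:1807.06170.
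- P. Goldberg, A. Roth. Bounds for the query complexity of approximate equilibria. *ACM TEAC*, 2016.
- M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.
- N. Joshi, G. Li, S. Bhandari, S. Kasiviswanathan, C. Ma, N. Srebro. Learning to answer from correct demonstrations. *ICLR*, 2026.
- S. Kakade, D. P. Foster. Deterministic calibration and Nash equilibrium. *COLT*, 2004.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- A. Liu, R. Paes Leme, J. Schneider. Optimal contextual pricing and extensions. *SODA*, 2021.
- B. Peng, W. Shen, P. Tang, S. Zuo. Learning optimal strategies to commit to. *AAAI*, 2019.
- L. Shapley. Stochastic games. *PNAS*, 1953.
- U. Syed, R. Schapire. A game-theoretic approach to apprenticeship learning. *NeurIPS*, 2007.
- L. Viano, A. Moulin, A. Huang, V. Cevher, P. Amortila, D. J. Foster. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617, 2026.
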